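\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\wt}{\mathop{\rm wt}\nolimits}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\tP}{\widetilde P}

\title{Full solution of graded quadratic eigenvalue problems in cubic time, with a backward error that respects\\ the row and column scaling of every coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper describes a randomized method for computing all eigenvalues and eigenvectors of a regular $n\times n$ matrix polynomial of fixed degree, such as $\lambda^2M+\lambda C+K$. Errors are measured entry by entry against reference matrices that bound the coefficients, each given as a sum of a fixed number of nonnegative rank-one matrices. Thus every coefficient, or each of a fixed number of blocks, may have its own row and column grading, and zero blocks stay zero. With probability at least $1-\delta$, the computed eigenvalues are within relative distance $\varepsilon$ of those of a single polynomial that is $\varepsilon$-close to the input in this sense, and all left and right eigenpairs have backward error at most $\varepsilon$. The zero and infinite eigenvalues forced by the zero pattern of the reference matrices are returned exactly, without rank decisions. The method uses $O(n^3)$ operations with $O(\log(n/(\varepsilon\delta)))$-bit mantissas, and calls a normwise backward stable dense eigensolver on matrices of total order $O(n)$. These bounds are independent of the gradings and of the conditioning of the problem. The constants are large, and the result is theoretical.
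\end{abstract}

\section{Introduction}

We study the complete solution of the eigenvalue problem
\begin{equation}\label{pep}
P(\lambda)x\equiv(P_0+\lambda P_1+\dots+\lambda^dP_d)x=0,\qquad P_k\in\mathbb C^{n\times n},\quad d\ge1,
\end{equation}
with the quadratic problem $Q(\lambda)=\lambda^2M+\lambda C+K$ as the main case. Masses, dampers and springs may vary over many orders of magnitude, each in its own way, and constraints contribute blocks of exact zeros. A perturbation that is small in norm respects neither feature.

Drma\v c and \v Sain Glibi\'c \cite{DSG} addressed this by adding balancing, complete pivoting and further deflation steps to the \texttt{quadeig} algorithm \cite{HMT}. Their goal is a scaling invariant backward error. Since relative entry-wise backward stability is impossible already for $n=1$ \cite{MVD}, they suggest a mixed analysis with bounds $|\delta M|\le\varepsilon\Xi_M$, where $\Xi_M$ is a nonnegative reference matrix. Their error bounds are column-wise and cover the first two deflation steps. The rest of the spectrum is left to the QZ algorithm, whose guarantee is normwise. The question remains whether the \emph{whole} solution can have such an error at the usual cubic cost.

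We answer it for all reference matrices of bounded nonnegative rank. Assume that
\begin{equation}\label{ref}
|P_k|\le\Xi_k=\sum_{s:\,e_s=k}a_sb_s^T,\qquad a_s,b_s\ge0,\quad e_s\in\{0,\dots,d\},\quad s=1,\dots,r,
\end{equation}
where the vectors $a_s,b_s$ are given. We call each $s$ a \emph{layer}. Three layers cover
\[
Q(\lambda)=\lambda^2D_1M_0D_2+\lambda D_3C_0D_4+D_5K_0D_6
\]
with six unrelated diagonal scalings. This includes row-wise errors, column-wise errors, and, for semidefinite coefficients, errors $|\delta m_{ij}|\le\varepsilon\sqrt{m_{ii}m_{jj}}$ in the style of \cite{DV}. Additional layers allow zero blocks and separately graded blocks. With $\Xi(|\lambda|)=\sum_k|\lambda|^k\Xi_k$, the backward error of a right eigenpair is
\[
\omega(\lambda,x)=\max_i\frac{|P(\lambda)x|_i}{(\Xi(|\lambda|)|x|)_i}\qquad(0/0=0).
\]
For $\lambda=\infty$ we use $P_d$ and $\Xi_d$, and for left eigenpairs we transpose.

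Let $\nu_-$ and $\nu_+$ be the smallest and the largest value of $k_1+\dots+k_n$ over all permutations $(j_1,\dots,j_n)$ and degrees $k_i$ with $\Xi_{k_i}(i,j_i)>0$. Every regular polynomial that vanishes where the $\Xi_k$ vanish has at least $\nu_-$ zero and $dn-\nu_+$ infinite eigenvalues. We call these eigenvalues \emph{structural}.

\begin{example}\label{ex}
In the mobile manipulator model of \cite[Example 1.1]{DSG}, \texttt{quadeig} returns six spurious eigenvalues of modulus between $10^5$ and $10^7$, all with tiny normwise backward error. The model has $n=5$, two constraints and five nonzero blocks. One layer per block gives $\nu_+=2$, so all eight infinite eigenvalues are structural.

Gradings cause a different difficulty. Let $M=I$, $C=0$ and $K=\diag(\varrho^{2j})_{j=1}^n$ with $\varrho\gg1$. All eigenvalues are well conditioned with respect to the references $\sqrt{m_{ii}m_{jj}}$ and $\sqrt{k_{ii}k_{jj}}$. After any diagonal and parameter scaling, the $j$th pair has normwise relative condition number $\frac12(\|M\|_2/|m_{jj}|+\|K\|_2/|k_{jj}|)$. For $j<l$ the product of two such numbers is at least $\frac14|m_{jj}k_{ll}|/|m_{ll}k_{jj}|\ge\varrho^2/4$. One scaling therefore makes at most one pair well conditioned in norm. Balancing followed by a normwise stable solver needs $n$ runs, or order $n^4$ operations, to guarantee the accuracy that the data determine.\hfill$\diamond$
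\end{example}

By a \emph{dense solver} we mean a routine that returns the exact eigenvalues of $Z+\delta Z$, where $Z$ is its $m\times m$ input, $\|\delta Z\|_2\le m^{O(1)}\uu\|Z\|_2$, and $\uu$ is the unit roundoff.

\begin{theorem}\label{main}
Fix $d$ and $r$. Let $P$ be regular and satisfy \eqref{ref}, and let $0<\varepsilon,\delta<1$. Algorithm~\ref{alg} performs $O(n^3)$ operations and calls a dense solver on matrices whose orders sum to $O(n)$. It runs in floating point arithmetic without overflow or underflow, with $O(\log(2n/(\varepsilon\delta)))$-bit mantissas. With probability at least $1-\delta$ its output has the following properties.
\begin{enumerate}
\item[(i)] There is one regular polynomial $\tP$ with $|\tP_k-P_k|\le\varepsilon\Xi_k$ for all $k$, whose eigenvalues $\lambda_1,\dots,\lambda_{dn}$ correspond one to one to the computed $\widehat\lambda_1,\dots,\widehat\lambda_{dn}$. Exactly $\nu_-$ of them are zero and exactly $dn-\nu_+$ are infinite, and these are returned exactly. The others are simple and satisfy $|\widehat\lambda_j-\lambda_j|\le\varepsilon|\lambda_j|$.
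\item[(ii)] Each finite nonzero $\widehat\lambda_j$ comes with a right and a left eigenvector with $\omega\le\varepsilon$. For $0$ and for $\infty$, the algorithm returns linearly independent right and left eigenvectors with $\omega\le\varepsilon$, as many of each as the geometric multiplicity in $\tP$.
\end{enumerate}
The implied constants depend only on $d$ and $r$.
\end{theorem}

The QR algorithm serves as a dense solver in practice. The method of \cite{BGKS}, repeated until its residual is verified, is a provable substitute at the price of polylogarithmic factors in the cost and the precision. Zero or infinite eigenvalues of $P$ that are not structural are replaced in $\tP$ by finite nonzero ones; see, however, Remark~\ref{rank}.

For column-wise errors the forward part of (i) can be removed. This carries the kind of bound proved in \cite{DSG} for two deflation steps over to the entire spectrum.

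\begin{corollary}\label{col}
Let $Q$ be regular. Under the computational assumptions and cost bounds of Theorem~\ref{main}, one can compute, with probability at least $1-\delta$, the exact spectrum of a regular $Q+\delta Q$ such that for every $j$
\begin{gather*}
\|\delta M(:,j)\|_2\le\varepsilon\|M(:,j)\|_2,\qquad\|\delta K(:,j)\|_2\le\varepsilon\|K(:,j)\|_2,\\
\|\delta C(:,j)\|_2\le\varepsilon\Big(\|C(:,j)\|_2+\sqrt{\|M(:,j)\|_2\|K(:,j)\|_2}\Big).
\end{gather*}
\end{corollary}

By the scalar example in \cite{MVD}, the square root term cannot be omitted.

Earlier stability results for \eqref{pep} use one weight for the whole polynomial \cite{AMRVW} or one weight per coefficient \cite{HMT,ZS,Perez}. The tropical scaling of \cite{GS} also uses only the norms of the coefficients. The analysis in \cite{TVB} assumes that QZ commits a graded backward error. P\'erez \cite{Perez} lists that assumption as open, together with the problem of merging eigenvalues from differently scaled runs without omissions or repetitions. Our method needs no such assumption and merges its runs provably. High relative accuracy for graded matrices is well understood for the SVD and for definite problems \cite{DV,DGESVD}. We know of no earlier cubic bound for the errors in Theorem~\ref{main}, even for a pencil $D_1AD_2-\lambda D_3BD_4$.

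That the scaling should depend on the eigenvalue is known \cite{Betcke}. Akian, Bapat and Gaubert \cite{ABG} showed that optimal assignments give the right scalings asymptotically, and \cite{Marchesini} develops this for numerical use. We also use one such scaling for each of $O(n)$ annuli. The new point is that each annulus can be reduced to a small problem, and that all these reductions together cost as much as a fixed number of Gaussian eliminations. Stability comes from a random perturbation and a grid, following \cite{SST,BGKS}.

\subsection{Outline of the paper}
In \S\ref{S2} we construct the scalings, and in \S\ref{S3} we show how the annuli share their eliminations. The effect of the random perturbation is analyzed in \S\ref{S4}. The deflation on one annulus is the subject of \S\ref{S5}. In \S\ref{S6} we assemble the algorithm, recover the eigenvectors and finish the proofs. Concluding remarks are given in \S\ref{S7}.

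\section{Scalings from optimal assignments}\label{S2}

We use the standard model of rounding errors \cite{Higham}. Exponents are handled as integers, and an elementary function or a random sample counts as one operation. Logarithms of the data are to base two. For a vector, $\|\cdot\|$ is the maximum norm. For a matrix it is the sum of the moduli of the entries, which is submultiplicative and invariant under transposition. We discard zero layers and round the positive entries of $a_s,b_s$ up to powers of two. This enlarges $\Xi_k$ by at most a factor four, which we compensate for in $\varepsilon$.

Let $\Theta=2^L$ be the least power of two with $\Theta\ge c_0n/(\varepsilon\delta)$, and let
\[
\Lambda=\kappa L,\qquad\uu\le\Theta^{-\kappa}.
\]
The integer $\kappa=\kappa(d,r)$ is chosen sufficiently large, and then $c_0=c_0(d,r,\kappa)$ is chosen sufficiently large. A quantity is \emph{moderate} if it is bounded by $\Theta^c$, and \emph{negligible} if it is bounded by $\Theta^{c-\kappa/r}$, where $c$ depends on $d$ and $r$ but not on $\kappa$. These words are used a fixed number of times. Hence one choice of $\kappa$ makes all negligible quantities as small as required relative to the reciprocals of the moderate ones.

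\subsection{Matchings and dual pairs}
A \emph{term} is a triple $(i,j,s)$ with $a_s(i)b_s(j)>0$. Its degree is $e_s$, and its weight at $t\in\mathbb R$, which stands for $\log|\lambda|$, is
\[
\wt_t(i,j,s)=\log a_s(i)+\log b_s(j)+e_st.
\]
A \emph{matching} is a set of terms with distinct rows and distinct columns. Its degree and weight are the sums over its terms. It is \emph{perfect} if it has $n$ terms. Perfect matchings exist because $P$ is regular, and their extreme degrees are $\nu_\pm$.

A matching $\sigma$ is \emph{optimal at $t$} if no matching on the same rows and columns is heavier at $t$. Subsets of optimal matchings are optimal. By linear programming duality, $\sigma$ is optimal if and only if it has a \emph{dual pair} $(\alpha,\beta)$. This means that the \emph{slack} $\alpha_i+\beta_j-\wt_t(i,j,s)$ is nonnegative for all terms in the rows and columns of $\sigma$, and zero on $\sigma$.

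Let $I_s$ and $J_s$ be the rows and columns that $\sigma$ matches in layer $s$. We refer to $I_s\times J_s$ as the diagonal \emph{block} $s$. Two terms of one layer can exchange their columns without changing their total weight. Hence all terms $(i,j,s)$ in block $s$ have slack zero, and there are numbers $\varphi_s$ with
\begin{equation}\label{phi}
\alpha_i=\log a_s(i)+\varphi_s\quad(i\in I_s),\qquad\beta_j=\log b_s(j)+e_st-\varphi_s\quad(j\in J_s).
\end{equation}
The slack conditions are lower bounds on the differences $\varphi_s-\varphi_{s'}$. So a dual pair is found by longest paths in $O(n^2)$ operations, and it can be taken integral if $t$ is an integer.

\subsection{A chain of optimal matchings}
Parametric assignment problems are well studied \cite{GK}. What matters here is that \eqref{ref} permits short steps.

\begin{lemma}\label{chain}
In $O(n^3)$ operations one can compute perfect matchings $\sigma_0,\dots,\sigma_N$, $N\le dn$, and breakpoints $\tau_1\le\dots\le\tau_N$ with the following properties. The degrees increase strictly from $\nu_-$ to $\nu_+$. The matching $\sigma_k$ is optimal on $[\tau_k,\tau_{k+1}]$, where $\tau_0=-\infty$ and $\tau_{N+1}=\infty$. Finally, $|\sigma_{k+1}\setminus\sigma_k|\le r$.
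\end{lemma}
\begin{proof}
Let $\sigma_0$ be heaviest at $t=0$ among the perfect matchings of degree $\nu_-$. This is one assignment problem, and $\sigma_0$ is optimal for all sufficiently negative $t$.

Suppose that $\deg\sigma_k<\nu_+$, and let $\tau_{k+1}$ be the largest $t$ at which $\sigma_k$ is optimal. A matching of larger degree is optimal there too. It differs from $\sigma_k$ by alternating cycles, each of which gains weight zero at $\tau_{k+1}$, and one of which gains degree. Take a shortest alternating cycle with zero weight gain and positive degree gain. Suppose that two of its new terms lie in one layer. Exchanging their columns splits the cycle into two shorter ones, possibly trivial, with the same total gains. Neither can gain weight, so both gain weight zero, and one gains degree. This contradicts minimality. Thus the cycle has at most $r$ new terms, and it defines $\sigma_{k+1}$.

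To find it, note that $\tau_{k+1}$ is the least $t$ at which a cycle with at most $r$ new terms and positive degree gain has weight gain zero. Let a removed term $(i,j,s)$ hand its row to a new term of layer $s'$ and its column to a new term of layer $s''$. It contributes $\log a_{s'}(i)+\log b_{s''}(j)-\wt_0(i,j,s)$ to the gain at $t=0$, and $e_{s'}-e_s$ to the degree gain. For each triple $(s,s',s'')$ it suffices to keep the $r$ terms with the largest contribution, since any other term in the cycle can be replaced by an unused one of these. This takes $O(n)$ operations and leaves $O(1)$ cycles to compare.
\end{proof}

\subsection{Annuli and offsets}
A \emph{centre} is an integer multiple $t$ of $L$ within distance $\Lambda+L$ of a breakpoint. Its annulus is described by
\[
\lambda=2^t\zeta,\qquad1\le|\zeta|\le\Theta .
\]
Let $\sigma(t)$ be a $\sigma_k$ with $t\in[\tau_k,\tau_{k+1}]$. Let $S(t)\subseteq\sigma(t)$ be the intersection of all $\sigma_k$ for which $[\tau_k,\tau_{k+1}]$ meets $[t-\Lambda,t+\Lambda]$, and put $m(t)=n-|S(t)|$. By Lemma~\ref{chain}, $m(t)$ is at most $r$ times the number of breakpoints within distance $\Lambda$ of $t$. Therefore
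\begin{equation}\label{count}
\#\{\text{centres}\}\le dn(2\kappa+3),\qquad\sum_tm(t)\le rdn(2\kappa+1).
\end{equation}
The matching $S(t)$ is optimal at both $t-\Lambda$ and $t+\Lambda$. The next lemma turns this into a statement about individual terms.

\begin{lemma}\label{offset}
One can compute integers $\rho_s\in\{0,\dots,r(d+1)\}$ and a dual pair $(\alpha',\beta')$ of $S(t)$ at $t$ with the following property. If $I_s,J_s$ refer to $S(t)$, then every term $(i,j,s'')$ with $i\in I_s$, $j\in J_{s'}$ and $e_{s''}\ne\rho_s+e_{s'}-\rho_{s'}$ has slack at least $\Lambda/r$.
\end{lemma}
\begin{proof}
Take dual pairs at $t\pm\Lambda$, with constants $\varphi_s^\pm$ in \eqref{phi}, and let $(\alpha',\beta')$ be their average. Put $\mu_s=(\varphi_s^+-\varphi_s^-)/(2\Lambda)$. The two slacks of the term are nonnegative and differ by $2\Lambda(\mu_s+e_{s'}-\mu_{s'}-e_{s''})$. Their average is thus at least $\Lambda|\mu_s+e_{s'}-\mu_{s'}-e_{s''}|$.

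Modulo one, the $\mu_s$ avoid an open arc of length at least $1/r$. Let $\vartheta$ be its midpoint and $\rho_s=\lfloor\mu_s-\vartheta\rfloor$. Then $\mu_s-\mu_{s'}$ and $\rho_s-\rho_{s'}$ differ by at most $1-1/r$, which proves the slack bound. The condition on the degrees only compares $\rho_s-\rho_{s'}$ with integers in $[-d,d]$. We may therefore shorten all gaps between consecutive values of $\rho$ to at most $d+1$, and translate the least value to zero.
\end{proof}

\section{Simultaneous elimination}\label{S3}

Let the matrices $G_s$ have independent entries, uniformly distributed in the complex unit disc, and let $\circ$ denote the Hadamard product. The polynomial in Theorem~\ref{main} is
\begin{equation}\label{pert}
\tP_k=P_k+\Theta^{-1}\sum_{s:\,e_s=k}(a_sb_s^T)\circ G_s .
\end{equation}
The errors $O(\uu)\Xi_k$ made in forming it are counted among the rounding errors below.

For a centre $t$, take an integral dual pair $(\alpha,\beta)$ of $\sigma(t)$ at $t$, and define
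\[
H(\zeta)=\diag(2^{-\alpha_i})\,\tP(2^t\zeta)\,\diag(2^{-\beta_j}),\qquad
W(\zeta)=\diag(2^{-\alpha_i})\,\Xi(2^t|\zeta|)\,\diag(2^{-\beta_j}).
\]
Rows and columns are ordered so that $\sigma(t)$ lies on the diagonal. On the annulus,
\begin{equation}\label{HW}
|H|\le2W,\qquad W_{ij}\le r\Theta^d,\qquad W_{ij}\ge1\ \text{ in the diagonal blocks}.
\end{equation}
For a set $U$ of layers, $H_U$ is the principal submatrix formed by the blocks in $U$. The eigenvalues require only $H$ itself, while the eigenvectors use all the $H_U$. Partition
\begin{equation}\label{part}
H_U=\begin{pmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{pmatrix},
\end{equation}
where the diagonal of $H_{11}$ consists of the terms of $S(t)$ with layers in $U$. The order $m$ of $H_{22}$ is at most $m(t)$.

In each entry of $H_{11}(\zeta)$ with $i\in I_s$ and $j\in J_{s'}$, keep only the monomial of degree $\rho_s+e_{s'}-\rho_{s'}$, if there is one. The result has the form
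\begin{equation}\label{B}
B(\zeta)=\diag(\zeta^{\rho_s})\,B\,\diag(\zeta^{e_s-\rho_s}),
\end{equation}
with a constant matrix $B$. It is an analogue, at a finite radius, of the system Jacobian in the structural analysis of differential-algebraic equations \cite{Pryce}. We need an LU factorization of $B$ for each of the $O(n)$ centres. To share the work we use divide and conquer over a known sequence of updates, a device from dynamic algorithms; compare \cite{SM}.

\begin{lemma}\label{share}
Let $\mathcal B$ be of order $\nu$, and let $S_1,\dots,S_p$ be index sets such that the sets containing any given index are consecutive. Each $S_l$ can be ordered, independently of the entries of $\mathcal B$, so that the LU factorizations of all $\mathcal B[S_l,S_l]$ take $O(\nu^3+p\nu^2)$ operations in total, provided that their pivots are nonzero. Each factorization results from the same floating point operations as Gaussian elimination without pivoting on that submatrix alone.
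\end{lemma}
\begin{proof}
Drop repetitions and insert intermediate sets until neighbours differ in one index. Each index enters once and leaves at most once, so the list has at most $2\nu+1$ sets. Bisect it recursively, ignoring sublists that contain no original set. For a sublist of length $l$, let $X$ be the intersection and $V$ the union of its sets; then $|V\setminus X|<l$.

At this sublist we compute the Schur complement of $\mathcal B[X,X]$ in $\mathcal B[V,V]$. We restrict the Schur complement of the parent sublist to indices in $V$, and eliminate the indices of $X$ that are still present. This costs $O(\nu^3)$ at the root and $O(l^3)$ elsewhere, hence $O(\nu^3)$ in total. All sublists containing $S_l$ satisfy $X\subseteq S_l\subseteq V$. An update of entry $(i,j)$ involves only the indices $i$, $j$ and the pivot. So the operations within $S_l$ are exactly those of Gaussian elimination on $\mathcal B[S_l,S_l]$. Collecting the factors costs $O(\nu^2)$ per set.
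\end{proof}

\begin{proposition}\label{allLU}
The LU factorizations of the matrices $B$ for all centres and all $U$ take $O(n^3)$ operations, in orderings that do not depend on the $G_s$, provided that no pivot vanishes.
\end{proposition}
\begin{proof}
An \emph{occurrence} is a term together with a maximal range of consecutive $k$ for which it belongs to $\sigma_k$. There are at most $n+rN$ occurrences, and the centres $t$ for which a given occurrence lies in $S(t)$ are consecutive. Fix $U$ and the vector $\rho$; there are $O(1)$ choices. Index $\mathcal B$ by the occurrences with layers in $U$. For a row occurrence $(i,\cdot,s)$ and a column occurrence $(\cdot,j,s')$, let its entry be $\tP_{\rho_s+e_{s'}-\rho_{s'}}(i,j)$, or zero if this degree is out of range. For every centre with offsets $\rho$, the matrix $B$ is a principal submatrix of $\mathcal B$, with rows and columns scaled by powers of two. Such scalings commute with Gaussian elimination and with rounding. Apply Lemma~\ref{share}.
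\end{proof}

Thus a single elimination step serves many annuli, and it may be analyzed in a different scaling for each of them.

\section{The effect of the random perturbation}\label{S4}

Even after scaling, the perturbation \eqref{pert} may be tiny or zero outside the diagonal blocks. The following lemma shows that $r$ perturbed blocks are enough. Its proof uses fractional moments as in \cite{AM}; the estimate for a single entry is familiar from \cite{CC}.

\begin{lemma}\label{moment}
Let $X$ have order at most $n$ and independent entries bounded by $2r\Theta^d$. Suppose that its indices are partitioned into at most $r$ sets, and that the entries of the corresponding diagonal blocks have densities at most $\Theta^2/\pi$. With $c_1=(d+3)r+2$,
\[
\Pr(\|X^{-1}\|>y)\le(\Theta^{c_1}/y)^{3/2}\qquad(y>0).
\]
\end{lemma}
\begin{proof}
All principal submatrices are nonsingular almost surely. Let $i,j$ belong to one set, and condition on all entries except $X_{ij}$. Then $(X^{-1})_{ji}$ is zero or equals $1/(X_{ij}-c)$ for a constant $c$. Since
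\[
\mathbb E|X_{ij}-c|^{-3/2}\le\frac{\Theta^2}{\pi}\int_{|z|\le1/\Theta}|z|^{-3/2}\,dA=4\Theta^{3/2},
\]
its conditional $L^{3/2}$ norm is at most $3\Theta$. If $J$ is one of the sets and $J^c$ its complement, then
\[
X^{-1}[J,J^c]=-X^{-1}[J,J]\;X[J,J^c]\;(X[J^c,J^c])^{-1}.
\]
Each entry is a sum of at most $n^2$ products, whose last two factors do not depend on $X[J,J]$. By conditioning, Minkowski's inequality and induction on the number of sets, every entry of $X^{-1}$ has $L^{3/2}$ norm at most $(6rn^2\Theta^{d+1})^r\le\Theta^{(d+3)r}$. Sum over the entries and apply Markov's inequality.
\end{proof}

The lemma applies to each $H_U(\zeta)$ with fixed $\zeta$ in the annulus, and to each principal submatrix of $B$. Indeed, layer $s$ has slack zero throughout block $s$, so each entry of that block contains a summand uniform in a disc of radius at least $1/\Theta$. For the same reason it applies to the matrix $B'$ that is obtained in place of $B$ when $(\alpha',\beta')$ is used for scaling.

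For the eigenvectors we also need relative gaps. We follow the eigenvalues as one entry varies; a related rank-one argument for normwise gaps appears in \cite{Colbrook}.

\begin{lemma}\label{gap}
With probability at least $1-\delta/4$, the polynomial $\tP$ is regular, and every finite nonzero eigenvalue $\lambda$ is simple and has no other eigenvalue within distance $\Theta^{-6}|\lambda|$.
\end{lemma}
\begin{proof}
Write $\tP(z)=\sum_sz^{e_s}(a_sb_s^T)\circ A_s$, where $A_s(i,j)=P_{e_s}(i,j)/\Xi_{e_s}(i,j)+G_s(i,j)/\Theta$ for each term. These at most $rn^2$ variables are independent, bounded by $2$, and have densities at most $\Theta^2/\pi$. Let $f=\det\tP$.

For fixed $z\ne0$, $f$ is a nonzero polynomial of degree at most one in each variable, hence square-free. The set on which it vanishes together with all its partial derivatives in these variables thus has codimension at least two. Letting $z$ vary adds one dimension. So almost surely $f\not\equiv0$, and at every nonzero root $\lambda$ some partial derivative is nonzero.

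Given such a root, let $a$ be a variable with the largest partial derivative at $\lambda$. Write $f=p+aq$ and $R=-p/q$, so that $q(\lambda)\ne0$ and $a=R(\lambda)$. The identity $z\,\partial_zf=\sum e_sA_s(i,j)\,\partial f/\partial A_s(i,j)$ gives
\[
|\lambda R'(\lambda)|=|\lambda\,\partial_zf(\lambda)|/|q(\lambda)|\le V:=2drn^2.
\]
Now fix one variable $a$ and condition on the others. If $R$ is constant, the event $a=R$ has probability zero. Otherwise let $\mathcal Z$ be the set of the at most $3dn$ zeros of $q$ and $p'q-pq'$. With $\gamma=\Theta^{-5}$, let $\Omega$ consist of the $z\ne0$ for which $|zR'(z)|\le V$ and $\mathop{\rm dist}(z,\mathcal Z)\le\gamma|z|$. Then
\[
\mathop{\rm area}R(\Omega)\le\int_\Omega|R'|^2\,dA\le V^2\int_\Omega\frac{dA}{|z|^2}\le V^2\cdot3dn\cdot4\pi\gamma^2 .
\]
Summing over the variables, the probability that some $a$ lies in its set $R(\Omega)$ is at most $48d^3r^3n^7\Theta^{-8}\le\delta/4$.

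Outside this event, $\mathop{\rm dist}(\lambda,\mathcal Z)>\gamma|\lambda|$ for each root and its variable. The function $R'$ has at most $4dn$ zeros and poles, all in $\mathcal Z$. On the disc $|z-\lambda|\le\Theta^{-6}|\lambda|$ we therefore have $|\arg(R'(z)/R'(\lambda))|\le8dn/\Theta<\pi/2$. Hence $R$ is injective there, and $f=q\,(a-R)$ has only the simple zero $\lambda$ in the disc.
\end{proof}

Divide the ranges of $\log|\zeta|$ and $\arg\zeta$ into $g=\Theta^{d+10}$ equal parts each, starting from $\zeta=1$. The resulting circles and radial segments, including both boundary circles, form the \emph{grid}. Any two points of one cell satisfy
\begin{equation}\label{cell}
|\zeta-\zeta'|\le h|\zeta|,\qquad h=\Theta^{-d-9}.
\end{equation}
Put $T=\Theta^{3c_1+4d+28}$, which is moderate.

\begin{proposition}\label{good}
With probability at least $1-\delta/2$, the conclusion of Lemma~\ref{gap} holds, and for every centre and every $U$:
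\begin{enumerate}
\item[(a)] $\|H_U(\zeta)^{-1}\|\le T$ at all points of the grid;
\item[(b)] the inverses of $B'$ and of all leading principal submatrices of $B$ have norm at most $T$.
\end{enumerate}
\end{proposition}
\begin{proof}
The grid has length at most $10g\Theta$, and $\|dH/d\zeta\|\le\Theta^{d+1}$. Choose at most $20g\Theta^{d+2}T$ points on it so that every grid point is within distance $1/(T\Theta^{d+1})$, along the grid, of one of them. If $\|H_U^{-1}\|\le T/2$ at these points, then (a) follows from the Neumann series. By Lemma~\ref{moment} this fails with probability at most
\[
20g\Theta^{d+2}T\,(2\Theta^{c_1}/T)^{3/2}\le60\,\Theta^{-2}.
\]
Likewise (b) fails with probability at most $(n+1)(\Theta^{c_1}/T)^{3/2}\le\Theta^{-2}$. By \eqref{count} and the choice of $c_0$, there are at most $\delta\Theta/100$ pairs $(t,U)$.
\end{proof}

From now on we assume that the conclusions of Proposition~\ref{good} hold.

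\section{Deflation on an annulus}\label{S5}

\subsection{The reduced problem}
We first check the computed LU factors of $B$. By (b), the exact Schur complements have norm at most $2T^3$, and the reciprocal pivots are at most $T$. These bounds survive a negligible perturbation of $B$, up to a constant factor. Suppose that the first $k$ computed elimination steps are exact for such a perturbation. Then the rounding errors of the next step are at most $\uu$ times a moderate number independent of $k$, and they add to the backward error. By induction no pivot vanishes, the factors are moderate, and the backward error is negligible. Consequently $B(\zeta)^{-1}$ can be applied to a vector in $O(n^2)$ operations, with an error that is negligible relative to the norm of that vector.

Let $F=H_{22}-H_{21}H_{11}^{-1}H_{12}$ be the Schur complement in \eqref{part}.

\begin{proposition}\label{reduce}
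Throughout the annulus, $H_{11}(\zeta)$ is nonsingular with a moderate inverse. Given the factors of $B$, one can compute in $O(n^2(m+1))$ operations a Laurent polynomial $\widehat F(\zeta)=\sum_{|k|\le\ell}\zeta^k\widehat F_k$, with $\ell=\ell(d,r)$, such that $\widehat F-F$ is negligible on the annulus.
\end{proposition}
\begin{proof}
Put $E(\zeta)=(B(\zeta)-H_{11}(\zeta))B(\zeta)^{-1}$. It is moderate by \eqref{HW}, \eqref{B} and (b), but it need not be small. Let $E'$ be the same matrix formed with $(\alpha',\beta')$. In that scaling, Lemma~\ref{offset} bounds each term omitted from $B(\zeta)$ by $2\Theta^d2^{-\Lambda/r}=2\Theta^{d-\kappa/r}$. Hence $E'$ is negligible, again by (b).

Both dual pairs have the form \eqref{phi} on $S(t)$. Therefore $E'=DED^{-1}$, where $D$ is a multiple of the identity on each block. We have no bound on $D$. However, each block of $E^r$ is a sum of $O(1)$ products $E_{s_0s_1}E_{s_1s_2}\cdots E_{s_{r-1}s_r}$, and two of the $r+1$ indices must coincide. The factors between them have the same product for $E$ as for $E'$, so this product is negligible. The other factors are moderate. Thus \emph{$E^r$ is negligible}.

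Since $H_{11}=(I-E)B(\zeta)$, the Laurent polynomial
\[
Y(\zeta)=B(\zeta)^{-1}(I+E+\dots+E^{r-1})
\]
satisfies $H_{11}Y=I-E^r$. This proves the first claim and shows that $Y-H_{11}^{-1}$ is negligible. By \eqref{B}, the exponents in $H_{22}-H_{21}YH_{12}$ are bounded in modulus by some $\ell(d,r)\ge1$. We evaluate this expression at the $(2\ell+1)$st roots of unity and interpolate. That requires $O(m)$ applications of moderate operators to vectors, each with negligible error, and $\Theta^\ell$ is moderate.
\end{proof}

\subsection{Solving the reduced problem}
If $m=0$, Proposition~\ref{reduce} shows that $H_U$ has no eigenvalues in the annulus. Otherwise let $\mathcal C(\zeta)=\mathcal C_0+\zeta\mathcal C_1$ be the companion pencil of $\zeta^\ell\widehat F(\zeta)$, of order $2\ell m$. Since $F^{-1}$ is a submatrix of $H_U^{-1}$, we have $\|F^{-1}\|\le T$ and $\|\widehat F^{-1}\|\le2T$ on the grid. The usual unimodular transformations between $\mathcal C$ and $\diag(\zeta^\ell\widehat F,I)$ are moderate, as are their inverses. So $\mathcal C^{-1}$ is moderate on the grid, which contains $\zeta=1$. Write
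\begin{equation}\label{Z}
\mathcal C(\zeta)=\mathcal C(1)\,\big(I+(\zeta-1)Z\big),\qquad Z=\mathcal C(1)^{-1}\mathcal C_1 .
\end{equation}
We compute $Z$ using a QR factorization of $\mathcal C(1)$, and reduce it to Hessenberg form. These $O(m^3)$ operations commit negligible errors.

\begin{proposition}\label{solve}
(a) Let $U$ contain all layers, and let $\xi$ run over the nonzero eigenvalues of $Z$ returned by a dense solver. Each cell contains as many of the computed numbers $1-1/\xi$ as zeros of $\det H$, and none of these numbers lies on the grid.

(b) For any $U$ and any grid point $\zeta$, a system with $H_U(\zeta)$ or its transpose can be solved in $O(n^2)$ operations, with a residual that is negligible relative to the right-hand side.
\end{proposition}
\begin{proof}
The numbers $1-1/\xi$ are the zeros of $\det(I+(\zeta-1)(Z+\delta Z))$ with negligible $\delta Z$. Deform $Z+\delta Z$ linearly into $Z$, and then $\widehat F$ into $F$. The matrices involved stay nonsingular on the grid, because their inverses are moderate there and the changes are negligible. By the argument principle the number of zeros in each cell is unchanged. Finally $\det H=\det H_{11}\det F$, and the first factor has no zeros in the annulus. The moderate bound on the inverse also keeps the numbers $1-1/\xi$ away from the grid by the reciprocal of a moderate number. Rounding therefore does not move them out of their cells.

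For (b), use block elimination in \eqref{part}, with $Y$ for $H_{11}^{-1}$ and $\widehat F^{-1}$ for $F^{-1}$. Apply $\widehat F^{-1}$ by means of \eqref{Z}, the Hessenberg form and plane rotations. This is a fixed number of moderate operators, each applied in $O(n^2)$ operations with negligible error.
\end{proof}

\subsection{The zero and the infinite eigenvalues}
\begin{proposition}\label{all}
The polynomial $\tP$ has exactly $\nu_-$ zero and $dn-\nu_+$ infinite eigenvalues. All other eigenvalues lie in the annuli of the centres.
\end{proposition}
\begin{proof}
If $N=0$, then $\det\tP$ is a nonzero multiple of $\lambda^{\nu_-}$ and we are done. Otherwise, consider a centre $t$ with no breakpoint within distance $\Lambda$. Then $S(t)=\sigma(t)$ and $H=(I-E)B(\zeta)$. The spectral radius of $E$ is less than one, because $E$ is similar to $E'$. So $\det H$ has the same winding number on $|\zeta|=1$ as $\det B(\zeta)=\zeta^{\deg\sigma(t)}\det B$. Hence $\det\tP$ has exactly $\deg\sigma(t)$ zeros in $|\lambda|<2^t$.

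Split the centres into maximal runs with spacing $L$. The first and the last centre of each run are of the kind just considered, and every breakpoint lies inside a run. The count is therefore the same at the end of one run and at the start of the next. It is $\nu_-$ at the very first centre and $\nu_+$ at the very last. Since $\det\tP$ is divisible by $\lambda^{\nu_-}$ and has degree at most $\nu_+$, the claim follows.
\end{proof}

\section{The complete algorithm}\label{S6}

\begin{algorithm}[ht]
\caption{Full solution of a graded polynomial eigenvalue problem}\label{alg}
\begin{algorithmic}[1]
\STATE Compute the chain of Lemma~\ref{chain}, the centres, their dual pairs and their offsets.
\STATE Draw the perturbation \eqref{pert}.
\STATE Factor all the matrices $B$ by the shared elimination of Proposition~\ref{allLU}.
\FOR{each centre $t$}
\STATE For each $U$, compute $\widehat F$, $Z$ and its Hessenberg form.
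\STATE With $U$ the set of all layers, compute the eigenvalues $\xi$ of $Z$.
\STATE Return $\widehat\lambda=2^t(1-1/\xi)$ whenever $1<|1-1/\xi|<\Theta$.
\STATE Compute the corresponding eigenvectors as in \S\ref{vec}.
\ENDFOR
\STATE Return $\nu_-$ zeros and $dn-\nu_+$ infinities, with eigenvectors as in \S\ref{null}.
\end{algorithmic}
\end{algorithm}

Propositions~\ref{solve}(a) and \ref{all}, Lemma~\ref{gap} and \eqref{cell} prove Theorem~\ref{main}(i). In particular, no eigenvalue is lost or repeated between neighbouring annuli, because their common circle belongs to both grids. Apart from the eigenvectors and the dense solver, the cost is
\[
O(n^3)+\sum_tO\big(n^2+n^2m(t)+m(t)^3\big)=O(n^3)
\]
by \eqref{count}. The orders of the matrices passed to the dense solver sum to $2\ell\sum_tm(t)=O(n)$. It remains to prove (ii), with $O(n^2)$ operations per eigenvector.

\subsection{From normwise to entry-wise residuals}
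The blocks of an eigenvector of $H$ may differ arbitrarily in size. A small residual norm is then not enough, so we compute the blocks in decreasing order of size.

\begin{lemma}\label{peel}
Let $H$ and $W$ be constant matrices with at most $r$ diagonal blocks, satisfying \eqref{HW}. Suppose that $\|H_U^{-1}\|\le T$ for all $U$, and that systems with each $H_U$ can be solved with negligible relative residual. For any $v$, at most $r$ such solves and $O(n^2)$ further operations give an $x$ with
\[
|v-Hx|\le T^{-4}(|v|+W|x|),\qquad\|x-H^{-1}v\|\le\|v\|.
\]
\end{lemma}
\begin{proof}
Let $\theta=T^{-8}$. Start with $x=0$, $w=v$, and $U$ the set of all blocks. While $U\ne\emptyset$ and $w\ne0$, do the following. Solve $H_Uy=w$, and sort the blocks of $y$ by decreasing norm. Let $V$ consist of the blocks that precede the first ratio of consecutive norms below $\theta$; take $V=U$ if there is none. Set $x_V=y_V$. Replace $w$ by the part of $w-H[U,V]y_V$ outside $V$, and replace $U$ by $U\setminus V$.

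Consider one round. We have $\|H\|\le T$ and $\|W\|\le T$, and the residual is at most $\frac12\theta^r\|w\|$. Hence $\|w\|\le2T\|y\|$ and $\|y\|\le2T\|w\|$. Let $\mu$ be the least block norm in $V$. Then $\mu\ge\theta^{r-1}\|y\|$, and the other blocks of $y$ have norm at most $\theta\mu$. It follows that
\[
\|w-H[U,V]y_V\|\le2T\theta\mu .
\]
Including rounding, the next $w$ has norm at most $3T\theta\mu$. The next $y$ thus has norm at most $6T^2\theta\mu\le\mu$. By induction, $6T^2\theta\mu$ bounds all components of $x$ that are fixed in later rounds.

For a row $i$ in $V$, \eqref{HW} gives $(W|x|)_i\ge\mu$. The final residual in this row is at most $2T\theta\mu+6T^3\theta\mu\le8T^3\theta(W|x|)_i$, plus the rounding errors accumulated in $w_i$. These are the errors of an inner product, so they are $O(n\uu)(|v|+W|x|)_i$. Rows left over when $w=0$ carry only such errors. This proves the first inequality. It implies $\|x-H^{-1}v\|\le T^{-3}(\|v\|+T\|x\|)$, hence $\|x\|\le2T\|v\|$, and the second inequality follows.
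\end{proof}

\subsection{Eigenvector recovery}\label{vec}
Let $\widehat\lambda=2^t\widehat\zeta$ be a computed eigenvalue, and let $\zeta$ be a vertex of its cell. Rounding $\zeta$ changes $H(\zeta)$ by $O(\uu)W(\zeta)$, which is covered by the errors in Lemma~\ref{peel}. Write
\[
W(\zeta)=\sum_s|\zeta|^{e_s}\,\widehat a_s\widehat b_s^{\,T},\qquad\|\widehat a_s\|=1,\quad\|\widehat b_s\|\le1,
\]
where $\widehat a_s\widehat b_s^{\,T}$ is the scaled layer $s$. Draw a vector $\gamma$ with independent entries uniform in the unit disc. For each $s$, solve $H(\zeta)x=\widehat a_s\circ\gamma$ by Lemma~\ref{peel} and Proposition~\ref{solve}(b). Keep the solution for which $\chi_s=|\zeta|^{e_s}\widehat b_s^{\,T}|x|$ is largest, and undo the column scaling.

To analyze this step, let $\zeta_j$ run over the zeros of $\det H$. One of them lies in the cell. By Lemma~\ref{gap} and \eqref{cell}, the others are at distance at least $\frac12\Theta^{-6}|\zeta|$ from $\zeta$. Hence
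\[
\Big|\mathop{\rm tr}\Big(H^{-1}\,\zeta\frac{dH}{d\zeta}\Big)\Big|=\Big|\sum_j\frac{\zeta}{\zeta-\zeta_j}\Big|\ge\frac1h-2dn\Theta^6\ge\frac1{2h}.
\]
Since $|\zeta\,dH/d\zeta|\le2dW$, there are $s,i,j$ with
\[
|\zeta|^{e_s}\,\widehat a_s(i)\,\widehat b_s(j)\,|(H^{-1})_{ji}|\ge\frac1{4drn^2h}\ge\Theta^{d+7}.
\]
Condition on all entries of $\gamma$ except $\gamma_i$. With probability at least $1-\Theta^{-2}$, the $j$th entry of $H^{-1}(\widehat a_s\circ\gamma)$ has modulus at least $\Theta^{-1}\widehat a_s(i)|(H^{-1})_{ji}|$. The forward bound in Lemma~\ref{peel} then gives $\chi_s\ge\Theta^{d+6}-\Theta^d$.

The selected solution therefore has $\chi_s\ge\Theta^2$, and its right-hand side is bounded by $\widehat a_s\le\Theta^{-2}W|x|$. The residual bound in Lemma~\ref{peel} yields $|H(\zeta)x|\le\Theta^{-1}W(\zeta)|x|$. This inequality is invariant under diagonal scaling. Replacing $\tP$ by $P$ adds $\Theta^{-1}$ to the factor, and replacing $\zeta$ by $\widehat\zeta$ adds $O(h)$. We obtain
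\[
\omega(\widehat\lambda,x)\le6/\Theta\le\varepsilon .
\]
Left eigenvectors are computed from $H^T$ in the same way. The total probability of failure is at most $2dn\Theta^{-2}\le\delta/4$.

\subsection{Eigenvectors for zero and infinity}\label{null}
Let $k=0$ or $k=d$, and use only the layers of degree $k$. Compute a matching of maximum size that is optimal on its rows $I$ and columns $J$. Scale $\tP_k[I,J]$ by a dual pair to obtain a matrix $H$ with \eqref{HW}. By Lemma~\ref{moment}, with probability at least $1-\delta/4$ for both values of $k$ together, all leading principal submatrices of all $H_U$ have inverses bounded by $T$. Then $\tP_k$ has rank exactly $|I|$, and, as in \S\ref{S5}, Gaussian elimination supplies the solves needed in Lemma~\ref{peel}.

For each $j\notin J$, set $x_j=1$, set the other components outside $J$ to zero, and solve $\tP_k[I,J]x_J=-\tP_k[I,j]$ by that lemma. By the Oettli--Prager theorem \cite[Ch.~7]{Higham}, there is a $\Delta$ with $|\Delta|\le2T^{-4}\Xi_k$ such that the rows $I$ of $(\tP_k+\Delta)x$ vanish. The submatrix $(\tP_k+\Delta)[I,J]$ is still nonsingular. Moreover, $\tP_k+\Delta$ vanishes where $\Xi_k$ does, so its rank is at most $|I|$. All its rows are thus combinations of the rows $I$, and $(\tP_k+\Delta)x=0$. Hence $\omega\le\Theta^{-1}+2T^{-4}\le\varepsilon$.

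These $n-|I|$ vectors are linearly independent, and transposition gives the left ones. The cost is $O(n^3)$. The failure probabilities add up to at most $\delta$, and the proof of Theorem~\ref{main} is complete.\hfill$\square$

\subsection{Column-wise backward error}
\begin{proof}[Proof of Corollary~\ref{col}]
Use three layers, where $a_s$ is the vector of ones and $b_s$ holds the column norms of $M$, $C$ or $K$. Apply Theorem~\ref{main} with $\varepsilon'=\varepsilon/(cn)$ for a large absolute constant $c$. Each column of each coefficient changes by at most $\sqrt n\,\varepsilon'$ times its norm.

We now move the eigenvalues to their computed values one at a time, by a Brauer-type shift \cite{BM}. Let $Q$ denote the current polynomial, let $\lambda\ne0,\infty$ be an eigenvalue with a left eigenvector $y$, $\|y\|_2=1$, and let $\widehat\lambda=\lambda(1+\eta)$, $|\eta|\le\varepsilon'$. Since $y^*Q(z)=(z-\lambda)(zy^*M-y^*K/\lambda)$,
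\[
\Big(I-\frac{\eta\lambda}{z-\lambda}\,yy^*\Big)Q(z)=z^2M+z\,(C-\eta\lambda\,yy^*M)+(K+\eta\,yy^*K).
\]
The determinant is multiplied by $(z-\widehat\lambda)/(z-\lambda)$, so only this eigenvalue changes. Let $m_j,c_j,k_j$ be the current column norms. Because $\lambda$ is a root of $y^*Q(z)(:,j)$, the number $p=|\lambda\,y^*M(:,j)|$ satisfies $p^2\le c_jp+m_jk_j$. Thus $p\le\bar c_j:=c_j+\sqrt{m_jk_j}$.

One shift therefore leaves $M$ unchanged, and changes column $j$ of $K$ and of $C$ by at most $\varepsilon'k_j$ and $\varepsilon'\bar c_j$, respectively. It increases $k_j$ and $\bar c_j$ by a factor of at most $1+2\varepsilon'$. Summing over at most $2n$ shifts gives the stated bounds.
\end{proof}

\begin{remark}\label{rank}
A known rank deficiency can be made structural. Suppose that $P(\lambda)=P_*(\lambda)+\lambda^kD_1XYD_2$, where $X$ has $p\le n$ columns and the entries of $X,Y$ are bounded by one. Apply the theorem to
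\[
\begin{pmatrix}P_*(\lambda)&-D_1X\\ \lambda^kYD_2&I_p\end{pmatrix},
\]
with one layer for each new block. The finite eigenvalues are those of $P$, and the perturbation replaces $XY$ by $(X+\delta X)(I_p+\delta I)^{-1}(Y+\delta Y)$, whose rank is still at most $p$. Rank decisions can thus be made beforehand, on the individually scaled blocks, and they are then respected exactly.
\end{remark}

\section{Concluding remarks}\label{S7}

No single balancing suits all eigenvalues of a graded problem, but every eigenvalue can have its own balancing at cubic total cost. The resulting error bounds refer to the original coefficients, allow independent gradings of their rows, columns and blocks, and preserve all structural zero and infinite eigenvalues at once.

The result has limits. The constant in the operation count grows like $r^{O(r)}$ for fixed $d$, so the cubic bound does not extend to $\Xi_k=|P_k|$ for general data, where $r$ may be of order $n$. The precision is a large constant multiple of $\log(2n/(\varepsilon\delta))$, and the perturbation is complex and does not preserve symmetry. The algorithm has not been implemented. It would be useful to know whether the same errors can be achieved in working precision, and with a cost that is cubic in $n$ and polynomial in $r$.

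\begin{thebibliography}{99}\small
\bibitem{AM} M. Aizenman and S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. \emph{Comm. Math. Phys.} 157, 1993.
\bibitem{ABG} M. Akian, R. Bapat and S. Gaubert. Perturbation of eigenvalues of matrix pencils and optimal assignment problem. arXiv:math/0402438, 2004.
\bibitem{AMRVW} J. Aurentz, T. Mach, L. Robol, R. Vandebril and D. S. Watkins. Fast and backward stable computation of the eigenvalues and eigenvectors of matrix polynomials. arXiv:1611.10142.
\bibitem{BGKS} J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. \emph{Found. Comput. Math.} 23, 2023.
\bibitem{Betcke} T. Betcke. Optimal scaling of generalized and polynomial eigenvalue problems. \emph{SIAM J. Matrix Anal. Appl.} 30, 2008.
\bibitem{BM} D. A. Bini and B. Meini. Generalization of the Brauer theorem to matrix polynomials and matrix Laurent series. \emph{Oper. Theory Adv. Appl.} 259, 2017.
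\bibitem{CC} D. Cheung and F. Cucker. Smoothed analysis of componentwise condition numbers for sparse matrices. arXiv:1302.6004.
\bibitem{Colbrook} M. J. Colbrook. Deterministic regularisation of the nonsymmetric eigenproblem. arXiv:2611.28614, 2026.
\bibitem{DGESVD} J. Demmel, M. Gu, S. Eisenstat, I. Slapni\v car, K. Veseli\'c and Z. Drma\v c. Computing the singular value decomposition with high relative accuracy. \emph{Linear Algebra Appl.} 299, 1999.
\bibitem{DV} J. Demmel and K. Veseli\'c. Jacobi's method is more accurate than QR. \emph{SIAM J. Matrix Anal. Appl.} 13, 1992.
\bibitem{DSG} Z. Drma\v c and I. \v Sain Glibi\'c. New numerical algorithm for deflation of infinite and zero eigenvalues and full solution of quadratic eigenvalue problems. arXiv:1904.05418, 2019.
\bibitem{GK} E. Gassner and B. Klinz. A fast parametric assignment algorithm with applications in max-algebra. \emph{Networks} 55, 2010.
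\bibitem{GS} S. Gaubert and M. Sharify. Tropical scaling of polynomial matrices. arXiv:0905.0121, 2009.
\bibitem{HMT} S. Hammarling, C. J. Munro and F. Tisseur. An algorithm for the complete solution of quadratic eigenvalue problems. \emph{ACM Trans. Math. Software} 39, 2013.
\bibitem{Higham} N. J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. Second edition, SIAM, 2002.
\bibitem{Marchesini} A. Marchesini. \emph{Tropical methods for the localization of eigenvalues and application to their numerical computation}. PhD thesis, \'Ecole Polytechnique, 2015.
\bibitem{MVD} N. Mastronardi and P. Van Dooren. Revisiting the stability of computing the roots of a quadratic polynomial. \emph{Electron. Trans. Numer. Anal.} 44, 2015.
\bibitem{Perez} J. P\'erez. Scaled companion linearizations for coefficientwise backward stability. arXiv:2610.20285, 2026.
\bibitem{Pryce} J. D. Pryce. A simple structural analysis method for DAEs. \emph{BIT} 41, 2001.
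\bibitem{SST} A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.} 28, 2006.
\bibitem{SM} P. Sankowski and M. Mucha. Fast dynamic transitive closure with lookahead. \emph{Algorithmica} 56, 2010.
\bibitem{TVB} F. Tisseur and M. Van Barel. Min-max elementwise backward error for roots of polynomials and a corresponding backward stable root finder. arXiv:2001.05281.
\bibitem{ZS} L. Zeng and Y. Su. A backward stable algorithm for quadratic eigenvalue problems. \emph{SIAM J. Matrix Anal. Appl.} 35, 2014.
\end{thebibliography}

\end{document}
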